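# Lipschitz Associative Means Are Built from Averages and Maxima, and Their Message Passing Networks Converge on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study message passing networks whose aggregation is an arbitrary associative weighted mean on a compact subset of $\mathbb R^m$, assuming only that its restriction to *two* inputs is Lipschitz. We prove that every such aggregation is an ordinary average, taken in a chart selected by a generalized maximum of the inputs. It is Lipschitz uniformly in the number of inputs, has an explicit continuous counterpart, and is approximated by mean and max pooling uniformly over neighborhoods of all sizes. Networks with Lipschitz components and aggregation weights bounded below converge on latent position graphs with Lipschitz kernel and signal, for every compactly supported latent distribution. The error is at most a mean-type term plus a max-type term. On a convex state space there is a dichotomy. Either the aggregation is quasi-arithmetic and converges at a dimension-free rate on all measurable models, or it contains a copy of the maximum and suffers the curse of dimensionality on some Lipschitz model.

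## 1. MOTIVATIONS

A message passing graph neural network (MPGNN) is defined on graphs of every size. To understand what it computes on large graphs, one passes to a limit along a random graph model. Let $P$ be a probability measure with compact support $\mathcal X\subset\mathbb R^d$. Let $W:\mathcal X^2\to[0,1]$ and $\kappa:\mathcal X^2\to[\kappa_0,1]$ be symmetric and measurable, with $\kappa_0>0$, and let $q\in(0,1]$. The graph $G_n$ is given by

$$X_1,\dots,X_n\overset{iid}\sim P,\qquad \mathbb P(i\sim j\mid X)=q\,\kappa(X_i,X_j),\qquad w_{ij}=W(X_i,X_j),$$

with conditionally independent edges. We call $q=\kappa=1$ the *complete model*.

Cordonnier, Keriven, Tremblay and Vaiter [1, 2] asked when an MPGNN with an unspecified aggregation, typically a weighted mean in a broad sense, converges on the complete model. Their theorem makes three assumptions on the aggregation of $n$ inputs: it is regular uniformly in $n$, it has a continuous counterpart, and its bounded differences are $o(1/\sqrt{n\ln n})$. These are checked example by example. The maximum violates the third, and they treat it separately, with the slower rate $(\ln n/n)^{1/d}$.

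This leaves open whether a general mean has a limit at all, and whether there are behaviors other than those of the average and the maximum. We answer both questions for means that can be computed by merging partial results in a Lipschitz way, in a bounded finite-dimensional state. Associative merging is what allows an aggregation to be evaluated by parallel reduction, and it is the principle behind the learnable aggregations of [9]. For this class we prove the following.

- Every aggregation is built from an average and a maximum (Theorem 3.1).
- Regularity uniform in $n$ is automatic (Theorem 3.2). Mean and max pooling approximate every network in the class, uniformly over graphs of all sizes (Corollary 3.2.1).
- On Lipschitz models, the continuous counterpart exists and the network converges to it (Theorem 4.1).
- On a convex state space, the bounded difference condition of [1] holds exactly for quasi-arithmetic means. Every other mean contains the maximum (Theorem 4.2).

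**Related work.** Earlier convergence theorems treat specified aggregations [3, 4, 5, 6], or assume a continuity property that is uniform in the input size [1, 2, 7, 8]. The law of large numbers for abstract convex combinations in [16] assumes a convexity inequality for the metric, which excludes the maximum. Here uniform continuity is a conclusion.

Continuous monotone associative means on an interval were classified by Kolmogorov and Nagumo [10] in the strict case, and by Fodor and Marichal [11] in the nonstrict case. We allow any dimension and assume no monotonicity. Algebraically, our means are barycentric algebras. Their decomposition into convex sets indexed by a semilattice is classical [13], as are the cancellation and embedding arguments we use [12, 13]; see [14] for the topological theory. What we add is metric control of the decomposition, independent of the number of inputs. A qualitative precursor for locally connected finite-dimensional semilattices is due to Lawson [15].

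## 2. MPGNN

Throughout, $\|\cdot\|$ is the supremum norm and $K\subset\mathbb R^m$ is nonempty and compact.

**Definition 2.1.** An *associative mean* on $K$ assigns a point $\bigoplus\{\!\{(z_j,c_j)\}\!\}\in K$ to every finite nonempty multiset of inputs $z_j\in K$ with weights $c_j>0$, subject to four conditions.

- **(A1)** Multiplying all weights by one positive number does not change the result.
- **(A2)** Replacing a nonempty sub-multiset by the single pair (its aggregate, its total weight) does not change the result.
- **(A3)** If all inputs equal $z$, the result is $z$.
- **(A4)** For some $\Lambda\ge1$, the *merge* $x\oplus_t y=\bigoplus\{\!\{(x,1-t),(y,t)\}\!\}$, $0<t<1$, satisfies
$$\|x\oplus_ty-x'\oplus_{t'}y'\|\le\Lambda\max(\|x-x'\|,\|y-y'\|,|t-t'|).$$

By (A1)–(A3), the result depends only on the probability measure $\mu=\sum_jc_j\delta_{z_j}/\sum_jc_j$. We denote it by $M(\mu)$, so that $M((1-t)\mu+t\nu)=M(\mu)\oplus_tM(\nu)$.

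An MPGNN consists of $L$ layers

$$z_i^{(l+1)}=U\Big(z_i^{(l)},\ \bigoplus\big\{\!\!\big\{\big(\psi(z_i^{(l)},z_j^{(l)},w_{ij}),\ c(z_i^{(l)},z_j^{(l)},w_{ij})\big)\big\}\!\!\big\}_{j\in\mathcal N(i)}\Big).\tag{1}$$

The message $\psi$ takes values in $K$, the weight $c$ takes values in $[c_0,1]$ with $c_0>0$, and $U:\mathbb R^{d_l}\times\mathbb R^m\to\mathbb R^{d_{l+1}}$. These three maps are Lipschitz. All the data may depend on the layer, and $m,\Lambda$ then denote the largest values.

### Examples of associative means

1. *Convolution:* the arithmetic mean on a box, with $c=1$.
2. *Max convolution:* the coordinatewise maximum, which ignores the weights.
3. *Degree normalization and attention:* the arithmetic mean, with $c$ the edge weight or the attention score, when these are bounded below.
4. *Several aggregators in parallel*, as in [18]: products of associative means.
5. *Online softmax* [19]: on states $(a,v)\in[0,1]\times[-1,1]^{m-1}$, return
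$$\Big(a^*,\ \sum_jc_je^{a_j-a^*}v_j\Big/\sum_jc_j\Big),\qquad a^*=\max_ja_j.$$

In Example 5, the maximum changes the quantity being averaged. Theorem 3.1 shows that this is the general pattern.

None of (A2)–(A4) can simply be dropped. The median violates (A2), and it does not concentrate on fair binary inputs. The operation $\operatorname{sign}(xy)\min(|x|,|y|)$ on $[-1,1]$ violates only (A3), and it returns $(-1)^n$ on $n$ copies of $-1$. The geometric mean on $[0,1]$ violates only (A4), and it has no modulus of continuity uniform in $n$: compare $(\delta,1,\dots,1)$ with $(0,1,\dots,1)$.

## 3. CONTINUOUS MPGNN

The key object is the effect of an input whose weight tends to zero:

$$T_yx=\lim_{t\downarrow0}x\oplus_ty.$$

The limit exists by (A4). It equals $x$ for the average and $\max(x,y)$ for the maximum. Put

$$S=\{T_y:y\in K\},\qquad K_\sigma=\{x\in K:T_x=\sigma\}\quad(\sigma\in S),$$

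and let $d_H$ be the Hausdorff distance.

**Theorem 3.1 (structure).** Every associative mean has the following properties.

**(i)** The set $S$ is a semilattice: it is closed under composition, which is commutative and idempotent. For finite nonempty $A\subset K$, let $T_A$ be the composition of the $T_a$, $a\in A$. There is $\Gamma=\Gamma(\Lambda,m)$ such that

$$\|T_Ax-T_Bx\|\le\Gamma\,d_H(A,B)\qquad(x\in K).\tag{2}$$

Hence $T_A\in S$ is defined by continuity for all nonempty compact $A\subset K$, and $T_{A\cup B}=T_AT_B$.

**(ii)** Each $K_\sigma$ is closed under merges. There is a homeomorphism $h_\sigma$ from $K_\sigma$ onto a compact convex subset of $[0,1]^m$ such that

$$h_\sigma(x\oplus_ty)=(1-t)h_\sigma(x)+th_\sigma(y),\qquad\|x-y\|\le2\Lambda m\|h_\sigma(x)-h_\sigma(y)\|.$$

**(iii)** If $\sigma=T_A$, then $\sigma(A)\subset K_\sigma$. For every finitely supported $\mu$,

$$M(\mu)=h_\sigma^{-1}\Big(\int h_\sigma(\sigma z)\,d\mu(z)\Big),\qquad\sigma=T_{\operatorname{supp}\mu}.\tag{3}$$

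For the order on $S$ defined by $\sigma\le\tau\iff\sigma\tau=\tau$, the element $T_A$ is the supremum of the $T_a$, $a\in A$. So (3) takes a maximum, which ignores the weights, and then an ordinary average in the chart which that maximum selects.

The right side of (3) makes sense for every Borel probability measure $\mu$ on $K$, and we take it as the definition of $M(\mu)$. For a compact set $A$ with $\operatorname{supp}\mu\subset A\subset K$, let $M(\mu,A)$ be the same expression with $\sigma=T_A$.

Let $\pi(\mu,\nu)$ be the infimum of the $\delta$ for which some coupling $(Z,Z')$ of $\mu,\nu$ has $\mathbb P(\|Z-Z'\|>\delta)\le\delta$. This is the Prokhorov distance, which metrizes weak convergence.

**Theorem 3.2 (automatic regularity).** There is $\Gamma'=\Gamma'(\Lambda,m)$ such that every associative mean satisfies

$$\|M(\mu,A)-M(\nu,B)\|\le\Gamma'\max\big(\pi(\mu,\nu),\,d_H(A,B)\big).\tag{4}$$

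In particular, moving each of $n$ inputs by at most $\delta$ moves the result by at most $\Gamma'\delta$, whatever $n$ is. Iterating (A4) only gives a factor of order $n^{\log_2\Lambda}$. Our constants $\Gamma,\Gamma'$ are explicit, but they can be exponential in $m$.

**Corollary 3.2.1 (mean and max suffice).** For every network (1) and every $\varepsilon>0$, there is a network of the same depth, with possibly wider messages, that aggregates only by the unweighted arithmetic mean and the coordinatewise maximum, and whose outputs are within $\varepsilon$ of those of (1). This holds at every node, for every input signal, on every graph with edge weights in $[0,1]$ and no isolated node.

We can now define the continuous MPGNN. Given $f^{(0)}=f:\mathcal X\to\mathbb R^{d_0}$, write

$$\psi_x(y)=\psi\big(f^{(l)}(x),f^{(l)}(y),W(x,y)\big),$$

and define $c_x(y)$ likewise. Let $\mu_x$ be the image under $\psi_x$ of the probability measure proportional to $c_x(y)\kappa(x,y)\,dP(y)$. Set

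$$f^{(l+1)}(x)=U\big(f^{(l)}(x),M(\mu_x)\big).\tag{5}$$

### Examples (continuous forms of 1 to 5)

a. In Examples 1 and 3, $S=\{\mathrm{id}\}$ and $M(\mu)=\int z\,d\mu$.

b. In Example 2, each $K_\sigma$ is a point and $M(\mu)$ is the coordinatewise essential supremum.

c. In Example 4, $M$ acts on each marginal.

d. In Example 5, $S\cong([0,1],\max)$ and $M(\mu)=(a^*,\int e^{a-a^*}v\,d\mu)$, where $a^*=\operatorname{ess\,sup}a$.

We call a mean *quasi-arithmetic* if $S=\{\mathrm{id}\}$. Formula (3) then takes the Kolmogorov–Nagumo form $M(\mu)=h^{-1}(\int h\,d\mu)$.

## 4. CONVERGENCE ON RANDOM GRAPHS

Run (1) on $G_n$ with $z_i^{(0)}=f(X_i)$. As in [1], we measure the error by

$$\mathrm{MAE}(f)=\max_i\|z_i^{(L)}-f^{(L)}(X_i)\|.$$

For $0<u\le1$, let $r_P(u)$ be the smallest $r\ge0$ such that every closed ball of radius $r$ centered in $\mathcal X$ has $P$-mass at least $u$. By compactness, $r_P(u)\to0$ as $u\to0$.

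Below, $C$ and the constants hidden in $\lesssim$ depend only on $L,m,\Lambda,c_0,\kappa_0$ and the Lipschitz constants involved. They do not depend on $P,n,q,\rho$.

**Theorem 4.1 (convergence).** Consider any network (1). There is a constant $C$ with the following property. Let $n\ge2$, $0<\rho\le1/2$ and $H=\ln(n/\rho)$, and suppose that $u=CH/(nq)\le1$.

If $f,W,\kappa$ are Lipschitz, then with probability at least $1-\rho$ there is no isolated node and

$$\mathrm{MAE}(f)\lesssim\sqrt u+r_P(u).\tag{6}$$

If all the means are quasi-arithmetic, the same holds without the term $r_P(u)$, and $f,W,\kappa$ need only be measurable.

**Corollary 4.1.1.** Let $f,W,\kappa$ be Lipschitz. If $nq/\ln n\to\infty$, then $\mathrm{MAE}(f)\to0$ in probability, for every $P$. If $P(B(x,r))\ge br^d$ for some $b>0$, all $x\in\mathcal X$ and all $r\le\operatorname{diam}\mathcal X$, then (6) gives

$$\mathrm{MAE}(f)\lesssim\Big(\frac H{nq}\Big)^{1/2}+\Big(\frac H{bnq}\Big)^{1/d}.$$

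For $q=1$, these are the two rates found in [1] for averages and for the maximum. The single-node estimate in our proof is uniform in $x$. So on the complete model, with Lipschitz $f$ and $W$, the layer (5) is also the uniform limit of expectations required in [1, Definition 4.1].

The next result determines which means need the second term. Let $D_n$ be the largest change in the aggregate of $n$ equally weighted inputs when one of them is replaced.

**Theorem 4.2 (dichotomy).** Let $K$ be convex. An associative mean on $K$ satisfies exactly one of the following.

**(a)** It is quasi-arithmetic. Then $D_n\le2\Lambda m/n$, and the dimension-free bound of Theorem 4.1 applies on all measurable models.

**(b)** It contains the maximum: there are a Lipschitz curve $v:[0,1]\to K$ and $\beta>0$ such that, for all $a,a'\in[0,1]$ and $0<t<1$,

$$v(a)\oplus_tv(a')=v(\max(a,a')),\qquad\|v(1)-v(a)\|\ge\beta(1-a).$$

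In case (b), $D_n\ge\beta$ for all $n$. Moreover, some one-layer network using this mean has both of the following properties on the complete model.

- For $P$ uniform on $[0,1]^d$ and $W(x,y)=1-\|x-y\|$, with probability tending to one,
$$\mathrm{MAE}\ge\frac\beta3\Big(\frac{\ln n}{2n}\Big)^{1/d}.$$
- For $P$ uniform on $[0,1]$ and $W(x,y)=\mathbf 1_{x+y>1}$, we have $\mathrm{MAE}\ge\beta$ with probability at least $1/2$, for every $n\ge2$.

Finally, some associative aggregations, such as keeping the $k$ largest values, violate (A3). If they are regular and have a limit on constant inputs, they produce no new continuous networks. The map $\sharp$ below plays the role of the convexification operator of [16].

**Theorem 4.3 (without idempotence).** In Definition 2.1, replace (A3) by the following two conditions.

- With the weights fixed, moving every input by at most $\delta$ moves the result by at most $\Gamma_0\delta$.
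- There are a map $z\mapsto z^\sharp$ and a function $\eta(k)\to0$ such that the aggregate of at least $k$ copies of $z$, with any weights in $[c_0,1]$, is within $\eta(k)$ of $z^\sharp$.

Then $\bigoplus$ restricts to an associative mean on $K^\sharp=\{x:x\oplus_tx=x\text{ for all }t\}$, and $z^\sharp\in K^\sharp$ for all $z$. Define (5) using this mean and the messages $\psi^\sharp$. For Lipschitz $f,W,\kappa$, the first assertion of Theorem 4.1 holds with $\eta(H)$ added to the right side of (6), and with constants depending also on $\Gamma_0$.

## 5. PROOFS

Put $\Lambda_n=\Lambda^{\lceil\log_2n\rceil}$. Evaluating along a balanced binary tree gives the *tree bound*: an aggregate of at most $n$ inputs with fixed weights is $\Lambda_n$-Lipschitz for the maximum of the input distances.

### 5.1. Lipschitz semilattices

**Lemma 5.1.** Let $\vee$ be an associative, commutative, idempotent operation on a subset of $\mathbb R^m$, with $\|x\vee y-x'\vee y'\|\le\Lambda\max(\|x-x'\|,\|y-y'\|)$. Put $N=\lceil8\Lambda\rceil^m$. Then for every $n$,

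$$\Big\|\bigvee_{i\le n}y_i-\bigvee_{i\le n}y_i'\Big\|\le4\Lambda\Lambda_N\max_i\|y_i-y_i'\|.$$

*Proof.* Let $\gamma_n$ be the best constant for $n$ inputs. It is finite by the tree bound. Write $y=\bigvee y_i$, $y'=\bigvee y'_i$ and $\delta=\max_i\|y_i-y_i'\|$.

The points $p_i=y\vee y_i'$ have join $y\vee y'$. Since $y\vee y_i=y$, they all lie within $\Lambda\delta$ of $y$. Partition the cube of radius $\Lambda\delta$ around $y$ into $N$ cubes of side at most $\delta/4$. Choose one of the points $p_i$ in each occupied cube, and let $\tilde p_i$ be the point chosen in the cube of $p_i$. Then

$$\Big\|\bigvee p_i-\bigvee\tilde p_i\Big\|\le\gamma_n\delta/4.$$

By idempotence, $\bigvee\tilde p_i$ is a join of at most $N$ points, each within $\Lambda\delta$ of $y$. The tree bound places it within $\Lambda_N\Lambda\delta$ of $y\vee\dots\vee y=y$. Thus

$$\|y\vee y'-y\|\le(\gamma_n/4+\Lambda\Lambda_N)\delta.$$

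The same bound holds for $\|y\vee y'-y'\|$. Hence $\gamma_n\le\gamma_n/2+2\Lambda\Lambda_N$. ∎

### 5.2. Proof of Theorem 3.1

**Step 1: identities.** With $x\oplus_0y=T_yx$, inequality (A4) extends to $t,t'\in[0,1)$. In particular $(x,y)\mapsto T_yx$ is $\Lambda$-Lipschitz, and $S$ is compact for uniform convergence.

Two iterated merges agree whenever they give each variable the same total weight. So for $s,t\in(0,1)$,

$$(x\oplus_sx')\oplus_ty=(x\oplus_ty)\oplus_s(x'\oplus_ty),\qquad x\oplus_t(y\oplus_sy')=(x\oplus_ay')\oplus_by,$$

where $b=t(1-s)$ and $a=ts/(1-b)$. Letting $t\to0$, and using (A3) for the last identity, we get

$$T_y(x\oplus_sx')=T_yx\oplus_sT_yx',\qquad T_{y\oplus_sy'}=T_yT_{y'},\qquad T_xx=x.\tag{7}$$

The middle identity shows that $S$ is closed under composition. Composition is commutative because $y\oplus_sy'=y'\oplus_{1-s}y$, and idempotent because $y\oplus_sy=y$. Letting $s\to0$ in the same identity gives

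$$T_{\sigma y}=\sigma T_y\qquad(\sigma\in S).\tag{8}$$

Now let $w=\sigma x\oplus_t\tau x$ with $\sigma,\tau\in S$. By (7) and (8), $T_w=\sigma\tau T_x$. This map sends both $\sigma x$ and $\tau x$ to $\sigma\tau x$. Since $w=T_ww$, the first identity of (7) yields

$$\sigma x\oplus_t\tau x=\sigma\tau x\qquad(0<t<1).\tag{9}$$

**Step 2: proof of (i).** Fix $x$. By (9), the operation $\vee=\oplus_{1/2}$ on the orbit $\{\sigma x:\sigma\in S\}$ satisfies the hypotheses of Lemma 5.1, and $T_Ax=\bigvee_{a\in A}T_ax$.

Finite sets $A,B$ can be listed, with repetitions, as $(a_i)$ and $(b_i)$ with $\|a_i-b_i\|\le d_H(A,B)$. Then $\|T_{a_i}x-T_{b_i}x\|\le\Lambda d_H(A,B)$, so (2) holds with $\Gamma=4\Lambda^2\Lambda_N$.

Finite sets are dense among compact sets and $S$ is complete, so $A\mapsto T_A$ extends by continuity. The identity $T_{A\cup B}=T_AT_B$ passes to the limit because all elements of $S$ are $\Lambda$-Lipschitz.

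**Step 3: cancellation.** The set $K_\sigma$ is compact, and it is closed under merges by (7). For $x,y\in K_\sigma$ we have $T_yx=T_xx=x$, and therefore

$$\|x\oplus_ty-x\|\le\Lambda t.\tag{10}$$

Suppose that $x,x',y\in K_\sigma$ and $x\oplus_ty=x'\oplus_ty$ for some $t\in(0,1)$. By (A1) and (A2), inside any finitely supported measure we may replace a part $\varepsilon((1-t)\delta_x+t\delta_y)$ by $\varepsilon((1-t)\delta_{x'}+t\delta_y)$ without changing $M$. This replacement does not use up the mass at $y$.

Start from $(1-s)\delta_x+s\delta_y$, with any $s\in(0,1)$. Finitely many replacements with small $\varepsilon$ transfer the mass $1-s$ from $x$ to $x'$. Hence $x\oplus_sy=x'\oplus_sy$. Letting $s\to0$ and using (10) gives $x=x'$.

**Step 4: a convex chart.** Let $V$ be the space of finitely supported signed measures on $K_\sigma$. Let $V_0$ consist of the elements $a(\mu-\nu)$, where $a\ge0$ and $\mu,\nu\in V$ are probability measures with $M(\mu)=M(\nu)$. By (A2), $V_0$ is a linear subspace.

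Define $h(x)=\delta_x+V_0\in V/V_0$. Then $h(x\oplus_ty)=(1-t)h(x)+th(y)$, so $Q=h(K_\sigma)$ is convex.

The map $h$ is injective. Indeed, suppose $\delta_x-\delta_{x'}=a(\mu-\nu)$ with $a>0$ and $M(\mu)=M(\nu)=y$. Normalize $\delta_x+a\nu=\delta_{x'}+a\mu$ and apply $M$. This gives $x\oplus_ty=x'\oplus_ty$ with $t=a/(1+a)$, so $x=x'$ by Step 3.

If $h(x)-h(x')=\varepsilon(h(y)-h(y'))$ with $\varepsilon>0$, injectivity gives $x\oplus_ty'=x'\oplus_ty$ with $t=\varepsilon/(1+\varepsilon)$. By (10),

$$h(x)-h(x')\in\varepsilon(Q-Q)\quad\Longrightarrow\quad\|x-x'\|\le2\Lambda\varepsilon.\tag{11}$$

Thus $h^{-1}$ is a continuous injection into $\mathbb R^m$ on every simplex contained in $Q$. By invariance of domain, $Q$ has affine dimension $k\le m$. The set $Q-Q$ is a neighborhood of zero in its span, so $h^{-1}$ is Lipschitz on $Q$.

**Step 5: proof of (ii).** If $Q$ were unbounded, it would contain a ray $\{p+se:s\ge0\}$ with $e\ne0$. Then $e\in\varepsilon(Q-Q)$ for all $\varepsilon>0$, and (11) would give $h^{-1}(p+e)=h^{-1}(p)$. So $Q$ is bounded.

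To see that $Q$ is closed, let $h(x_n)\to p$, and pass to a subsequence with $x_n\to x\in K_\sigma$. Choose $h(y)$ in the relative interior of $Q$. Then $(p+h(y))/2\in Q$, and

$$h^{-1}\big((p+h(y))/2\big)=\lim_n x_n\oplus_{1/2}y=x\oplus_{1/2}y.$$

Applying $h$ gives $p=h(x)$. So $Q$ is compact and $h$ is a homeomorphism.

Choose as a basis $k$ vectors of $Q-Q$ with the largest absolute determinant. In these coordinates, $Q-Q\subset[-1,1]^k$ by Cramer's rule. By convexity and symmetry, $Q-Q$ contains the unit $\ell^1$ ball. After a translation, $Q\subset[0,1]^k$, which we regard as a face of $[0,1]^m$. Now (11) gives $\|x-x'\|\le2\Lambda\|h(x)-h(x')\|_1$, which proves (ii).

**Step 6: proof of (iii).** If $\sigma=T_A$ and $z\in A$, then $T_{\sigma z}=\sigma T_z=\sigma$ by (8). Thus $\sigma z\in K_\sigma$.

Let $\mu$ be finitely supported and $x=M(\mu)$. Induction on (7) gives $T_x=T_{\operatorname{supp}\mu}=\sigma$ and $x=\sigma x=M(\sigma_\#\mu)$, where $\sigma_\#\mu$ is the image measure. Applying $h_\sigma$ gives (3). ∎

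### 5.3. Proofs of Theorem 3.2 and Corollary 3.2.1

Let $\operatorname{supp}\mu\subset A\subset A'$, and put $\sigma=T_A$, $\tau=T_{A'}$. Then $\tau\sigma=\tau$. By (7) and (8), $\tau$ maps $K_\sigma$ into $K_\tau$, and $h_\tau\circ\tau\circ h_\sigma^{-1}$ is affine. An affine map on a finite-dimensional convex set commutes with integrals, so $M(\mu,A')=\tau M(\mu,A)$. Also $M(\mu,A)=\sigma M(\mu,A)$. By (2),

$$\|M(\mu,A')-M(\mu,A)\|\le\Gamma d_H(A,A').\tag{12}$$

Take $\delta>\max(\pi(\mu,\nu),d_H(A,B))$. By (12), replacing both $A$ and $B$ by $E=A\cup B$ costs at most $2\Gamma\delta$. Now put $\sigma=T_E$ and $\varphi=h_\sigma\circ\sigma:E\to[0,1]^m$.

Choose a coupling with $\mathbb P(\|Z-Z'\|>\delta)\le\delta$. Let $Z''=Z'$ when $\|Z-Z'\|\le\delta$, and $Z''=Z$ otherwise. Then $\|\mathbb E\varphi(Z')-\mathbb E\varphi(Z'')\|\le\delta$. So the images of these two vectors under $h_\sigma^{-1}$ differ by at most $2\Lambda m\delta$.

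The vector $\mathbb E(\varphi(Z),\varphi(Z''))$ lies in the convex hull of the compact set

$$\{(\varphi(a),\varphi(b)):a,b\in E,\ \|a-b\|\le\delta\}\subset\mathbb R^{2m}.$$

By Carathéodory's theorem, it is a convex combination of at most $2m+1$ points $(\varphi(a_j),\varphi(b_j))$ of this set. Therefore $h_\sigma^{-1}(\mathbb E\varphi(Z))$ and $h_\sigma^{-1}(\mathbb E\varphi(Z''))$ are the aggregates of the $\sigma a_j$ and of the $\sigma b_j$, with the same weights. By the tree bound they differ by at most $\Lambda_{2m+1}\Lambda\delta$. This proves (4) with

$$\Gamma'=2\Gamma+2\Lambda m+\Lambda\Lambda_{2m+1}.\qquad∎$$

**Lemma 5.2.** Let $R$ be a probability measure on a compact metric space. Let $\psi,\psi'$ be continuous maps from this space to $K$, and $c,c'$ measurable maps to $[c_0,1]$. Suppose that $\|\psi-\psi'\|\le e$ and $|c-c'|\le e$ everywhere. Let $\mu,\mu'$ be the normalizations of $\psi_\#(cR)$ and $\psi'_\#(c'R)$. Then $\|M(\mu)-M(\mu')\|\le\Gamma'e/c_0$.

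*Proof.* The supports are $\psi(\operatorname{supp}R)$ and $\psi'(\operatorname{supp}R)$, at Hausdorff distance at most $e$. The normalized densities of $cR$ and $c'R$ differ by at most $2e/c_0$ in $L^1(R)$. So the two laws can be coupled to agree except with probability at most $e/c_0$. Hence $\pi(\mu,\mu')\le e/c_0$, and (4) applies. ∎

Taking $R$ uniform on a neighborhood shows that **each layer (1) is Lipschitz in the signal, for the supremum norm, with a constant independent of the graph.**

*Proof of Corollary 3.2.1.* We use the Stone–Weierstrass argument applied in [17] to mean pooling and max pooling separately. The pairs $(\mu,A)$ with $\operatorname{supp}\mu\subset A$ form a compact space for $\pi$ and $d_H$, since the condition $\int\operatorname{dist}(z,A)\,d\mu=0$ is closed. By (4), $M$ is continuous on this space.

The functions $\int\varphi\,d\mu$ and $\max_A\chi$, with $\varphi,\chi$ Lipschitz, are continuous and separate points. So for every $\varepsilon'>0$ there are vector-valued Lipschitz maps $\varphi,\chi$ and a polynomial map $g$ such that

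$$\Big\|M(\mu)-g\Big(\int\varphi\,d\mu,\ \max_{\operatorname{supp}\mu}\chi\Big)\Big\|\le\varepsilon'\qquad\text{for all }\mu.$$

In a layer, $\int\varphi\,d\mu$ is the ratio of the unweighted means of $c\,\varphi(\psi)$ and $c$, and the denominator is at least $c_0$. We therefore obtain a mean and max layer within $\operatorname{Lip}(U)\varepsilon'$ of the original layer, on every graph and signal. The original layers are uniformly Lipschitz, so the error after $L$ layers is $O(\varepsilon')$, uniformly. ∎

### 5.4. Proof of Theorem 4.1

Assume first that $f,W,\kappa$ are Lipschitz. Apply Lemma 5.2 with $R=P$ and weights $c_x\kappa(x,\cdot)\in[c_0\kappa_0,1]$. By induction, each $f^{(l)}$ is Lipschitz with a constant independent of $P$. The maps $\psi_x$ are then Lipschitz uniformly in $x$.

Put $r=r_P(u)$. Choose a maximal family of disjoint closed balls of radius $r$ centered in $\mathcal X$. For $C\ge1$ it has at most $1/u\le n$ members, and every point of $\mathcal X$ is within $2r$ of a center.

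Fix a node $i$ and condition on $X_i=x$. Let $B_j$ indicate the edge $ij$. The pairs $(X_j,B_j)$, $j\ne i$, are independent and identically distributed.

**Neighbors.** The number of neighbors of $i$ in each ball is binomial with mean at least $(n-1)q\kappa_0u\ge\kappa_0CH/2$. The degree has mean at least $\kappa_0nq/2\ge\kappa_0CH/2$. Take $C\ge4/\kappa_0$. By Chernoff's bound, except with probability $(n+1)e^{-\kappa_0CH/16}$,

$$\text{each ball contains at least }H\text{ neighbors of }i,\qquad|\mathcal N(i)|\ge\kappa_0nq/4.\tag{13}$$

**One aggregation.** Fix a layer, and let $\hat\mu$ be the normalization of $\sum_jB_jc_x(X_j)\delta_{\psi_x(X_j)}$. Put $A=\operatorname{supp}\mu_x=\psi_x(\mathcal X)$, $\sigma=T_A$ and $\varphi=h_\sigma\circ\sigma$. Passing through $M(\hat\mu,A)$, and using (12) and Theorem 3.1(ii), we get

$$\|M(\hat\mu)-M(\mu_x)\|\le\Gamma\,d_H(\operatorname{supp}\hat\mu,A)+2\Lambda m\Big\|\int\varphi\,d(\hat\mu-\mu_x)\Big\|.\tag{14}$$

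On (13), every point of $\mathcal X$ is within $3r$ of a neighbor of $i$. So the first term is at most $3\Gamma\operatorname{Lip}(\psi_x)\,r$.

For the second term, consider

$$\xi_j=B_jc_x(X_j)\Big(\varphi(\psi_x(X_j))-\int\varphi\,d\mu_x\Big).$$

These vectors are centered, by the definition of $\mu_x$. Each coordinate is bounded by $1$ and has variance at most $q$. Since $u\le1$, Bernstein's inequality gives

$$\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|>nq\sqrt u\Big)\le2m\,e^{-3nqu/8}=2m\,e^{-3CH/8}.$$

On (13), the normalizing sum of $\hat\mu$ is at least $c_0\kappa_0nq/4$. Outside the exceptional events, (14) therefore yields

$$\|M(\hat\mu)-M(\mu_x)\|\lesssim r+\sqrt u.\tag{15}$$

These bounds are uniform in $x$. Integrating over $x$, we find that (13) and (15) hold at all nodes and layers except with probability

$$n(n+1)e^{-\kappa_0CH/16}+2nLm\,e^{-3CH/8}.$$

Since $e^{-H}=\rho/n\le1/4$, this is at most $\rho$ for $C$ large enough.

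**Propagation.** Let $e_l=\max_i\|z_i^{(l)}-f^{(l)}(X_i)\|$. By Lemma 5.2, the aggregate actually computed at node $i$ is within a constant times $e_l$ of $M(\hat\mu)$. Hence

$$e_{l+1}\lesssim e_l+r+\sqrt u,\qquad e_0=0,\tag{16}$$

which proves (6).

If the means are quasi-arithmetic, take $\varphi=h$. Then (14) holds without its first term, which was the only place where regularity of $f,W,\kappa$ was needed. Measurability of the $f^{(l)}$ follows from $M(\mu)=h^{-1}(\int h\,d\mu)$. ∎

The first assertion of Corollary 4.1.1 follows by taking $\rho=1/n$. The second follows from $r_P(u)\le(u/b)^{1/d}$.

### 5.5. Proof of Theorem 4.2

In case (a), replacing one input changes $\int h\,d\mu$ by at most $1/n$, so $D_n\le2\Lambda m/n$. The two cases exclude each other, since (b) gives $T_{v(1)}v(0)=v(1)\ne v(0)$.

**The curve.** Suppose that (a) fails, and choose $x,y$ with $T_yx\ne x$. Let $I_s\subset K$ be the Euclidean segment from $x$ to $(1-s)x+sy$, and set $w(s)=T_{I_s}x$. This curve is Lipschitz by (2). By (9),

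$$w(s)\oplus_tw(s')=w(\max(s,s')).$$

We have $w(0)=x$. Also $w(1)\ne x$, because $T_y$ fixes $w(1)$ but not $x$. A nonconstant Lipschitz curve has a nonzero derivative at some $s_0\in(0,1)$. For small $\varepsilon>0$, the curve $v(a)=w(s_0-\varepsilon(1-a))$ then satisfies (b). Replacing one of $n$ inputs $v(0)$ by $v(1)$ shows that $D_n\ge\beta$.

**The network.** Take the message $v(w_{ij})$, unit weights, and the update that returns the aggregate. Node $i$ outputs $v(\max_{j\ne i}w_{ij})$. For every probability measure $\nu$ on $[0,1]$ we have $M(v_\#\nu)=v(\max\operatorname{supp}\nu)$. This is clear for finite support, and it extends by (4). So in both models the continuous output is $v(1)$ almost everywhere.

**First model.** The error at node $i$ is at least $\beta\min_{j\ne i}\|X_i-X_j\|$. Put $a=\ln n/(2n)$ and $s=a^{1/d}$, and take $J=\lfloor1/s\rfloor^d$ disjoint open cubes of side $s$ in $[0,1]^d$. Call a cube good if it contains exactly one sample point, and that point lies in the concentric cube of side $s/3$.

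A cube is good with probability $p=n3^{-d}a(1-a)^{n-1}$, and $Jp\asymp\sqrt n$. Two given cubes are both good with probability

$$n(n-1)3^{-2d}a^2(1-2a)^{n-2}\le p^2(1-a)^{-2}.$$

By Chebyshev's inequality, the probability that no cube is good is at most $1/(Jp)+(1-a)^{-2}-1\to0$. The point in a good cube is at distance at least $s/3$ from all the others, which gives the bound.

**Second model.** By symmetry, $\min_iX_i+\max_iX_i<1$ with probability $1/2$. On this event all edge weights at the leftmost node vanish, so that node outputs $v(0)$. ∎

### 5.6. Proof of Theorem 4.3

The set $K^\sharp$ is compact. It is closed under merges, because (A1) and (A2) give

$$(x\oplus_sy)\oplus_t(x\oplus_sy)=(x\oplus_tx)\oplus_s(y\oplus_ty).$$

Property (A3) on $K^\sharp$ follows from (A1), (A2) and induction.

Aggregate $a+b$ copies of $z$ with unit weights, in two groups of sizes $a$ and $b$. Letting $a,b\to\infty$ with $b/(a+b)\to t$ gives $z^\sharp\oplus_tz^\sharp=z^\sharp$, so $z^\sharp\in K^\sharp$. The map $\sharp$ is $\Gamma_0$-Lipschitz, as a limit of such maps. Thus the messages $\psi^\sharp$ define a network of the form (1). We work on the event that (13) and (15) hold for this network.

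Let $e_l$ be the error of the original network. At node $i$, assign each neighbor to the ball containing it, or to a center within $2r$ if no ball contains it. Each group has at least $H$ members. Its messages have diameter at most some $\delta\lesssim e_l+r$. Make three replacements:

1. Replace all messages in a group by one of them, $z$. Doing this in every group changes the aggregate by at most $\Gamma_0\delta$.
2. Aggregate each group using (A2), and replace the result by $z^\sharp$. This costs at most $\Gamma_0\eta(H)$.
3. Split the groups again using (A3) on $K^\sharp$, and replace each copy of $z^\sharp$ by the $\sharp$-image of the original message. This costs at most $\Gamma_0^2\delta$.

So on the current signal, the original layer and the layer with messages $\psi^\sharp$ differ by at most a constant times $e_l+r+\eta(H)$. Recursion (16) therefore holds with $\eta(H)$ added. ∎

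## 6. REFERENCES

[1] M. Cordonnier, N. Keriven, N. Tremblay, S. Vaiter, "Convergence of message passing graph neural networks with generic aggregation on random graphs," *Graph Signal Processing Workshop*, 2023, hal-04106511.

[2] M. Cordonnier, N. Keriven, N. Tremblay, S. Vaiter, "Convergence of message-passing graph neural networks with generic aggregation on large random graphs," *JMLR* 25, 2024.

[3] N. Keriven, A. Bietti, S. Vaiter, "Convergence and stability of graph convolutional networks on large random graphs," *NeurIPS*, 2020.

[4] L. Ruiz, L. Chamon, A. Ribeiro, "Graphon neural networks and the transferability of graph neural networks," *NeurIPS*, 2020.

[5] S. Maskey, R. Levie, Y. Lee, G. Kutyniok, "Generalization analysis of message passing neural networks on large random graphs," arXiv:2202.00645.

[6] M. Benedikt, M. Zhukovskii, "A logical approach to concentration," arXiv:2602.17752.

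[7] V. Koponen, F. Weitkämper, "Asymptotic elimination of partially continuous aggregation functions in directed graphical models," arXiv:2106.10122.

[8] E. Levin, Y. Ma, M. Díaz, S. Villar, "On transferring transferability: towards a theory for size generalization," arXiv:2505.23599.

[9] E. Ong, P. Veličković, "Learnable commutative monoids for graph neural networks," *Learning on Graphs*, 2022.

[10] A. N. Kolmogorov, "Sur la notion de la moyenne," *Atti Accad. Naz. Lincei* 12, 1930; M. Nagumo, "Über eine Klasse der Mittelwerte," *Japan. J. Math.* 7, 1930.

[11] J. Fodor, J.-L. Marichal, "On nonstrict means," *Aequationes Math.* 54, 1997.

[12] M. H. Stone, "Postulates for the barycentric calculus," *Ann. Mat. Pura Appl.* 29, 1949.

[13] A. Romanowska, J. D. H. Smith, *Modes*, World Scientific, 2002.

[14] J. Goubault-Larrecq, "Semitopological barycentric algebras," arXiv:2512.12865.

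[15] J. D. Lawson, "Topological semilattices with small semilattices," *J. London Math. Soc.* (2) 1, 1969.

[16] P. Terán, I. Molchanov, "The law of large numbers in a metric space with a convex combination operation," *J. Theoret. Probab.* 19, 2006.

[17] C. Bueno, A. Hylton, "On the representation power of set pooling networks," *NeurIPS*, 2021.

[18] G. Corso, L. Cavalleri, D. Beaini, P. Liò, P. Veličković, "Principal neighbourhood aggregation for graph nets," *NeurIPS*, 2020.

[19] M. Milakov, N. Gimelshein, "Online normalizer calculation for softmax," arXiv:1805.02867.
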